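\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathcal W_K}
\newcommand{\U}{\mathcal U_\eta}

\begin{document}
\title{The minimax rate $n^{-1/6}$ for the Cox coefficient of a count observed only at the event time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Zhao and Zhang proposed to fit joint models from records that contain only the event time and the covariate value at that time. We determine the best possible accuracy when the sole covariate is a recurrent-event count, started at zero and driven by its own Cox intensity. Suppose that both coefficients are bounded, that both unknown baselines are bounded above and away from zero on an initial time interval, and that the parameters stay away from one explicit exceptional family. The minimax rate for the effect of the count on the hazard is then $n^{-1/6}$. A minimum distance estimator attains it without smoothness assumptions, and is root-$n$ consistent unless both coefficients vanish. When the count is known to be Poisson, we obtain the exact local minimax constant at independence. If $k$ complete histories are added to the $n$ records, the minimax squared error has order $1/(n^{1/3}+k)$.
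\end{abstract}

\section{Introduction}

A joint model couples a covariate process with the hazard of a terminal event. When the covariate is the number $N(t)$ of recurrent events up to time $t$, a standard specification is
\begin{equation}\label{model}
\begin{aligned}
\text{hazard of the terminal event}&=\lambda(t)\exp\{bN(t-)\},\\
\text{intensity of a recurrence}&=\mu(t)\exp\{cN(t-)\},
\end{aligned}
\end{equation}
with unknown baselines $\lambda$ and $\mu$. The parameter of interest is $b$.

With complete histories, partial likelihood estimates $b$ at rate $n^{-1/2}$ \citep{cox,ag}. Root-$n$ theory is also available for covariates recorded at regular visits \citep{dupuy}, and for regression with counts inspected at uninformative times \citep{wz}. \citet{zzz}, extending \citet{zhang}, consider the extreme case in which no history is kept. For model \eqref{model}, their data are
\begin{equation}\label{data}
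\{(T_i,N_i(T_i)):\ i=1,\dots,n\},
\end{equation}
where $T_i$ is the terminal event time. They allow further covariates, but in their consumer-loan application a count of irregular repayments is the only covariate whose history is missing. They state that a simulated maximum likelihood estimator is asymptotically normal, with root-$n$ Gaussian limits for the cumulative baselines.

We ask how accurate any procedure based on \eqref{data} can be. No estimator of $b$, or of $\int_0^t\lambda$, has a uniform rate better than $n^{-1/6}$ near $b=c=0$. For $b$ this rate is attained over the whole model, provided that the parameters satisfy fixed bounds and avoid an exceptional family, which contains every failure of identifiability of $b$. In the Poisson submodel $c=0$ we also find the exact constant of the local minimax risk. It follows from our bounds that, in the worst case, $n$ records of the form \eqref{data} are worth about $n^{1/3}$ complete histories.

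The reason is as follows. To first order in $b$ the hazard is additive in $N$, as in the marker model of \citet{jk}. Additive killing leaves a Poisson count Poisson, and so does the exponential tilt caused by observing it at failure. The two baselines therefore absorb the first-order effect of $b$. The second-order effect is an underdispersion proportional to $b^2$. The sign of $b$ appears only at third order.

Singular information is a known source of slow rates; see \citet{hahn} and \citet{rw} for mixed proportional hazards. The closest earlier analysis is that of \citet{rot}. For parametric models, at a fixed singular point, they show that the sign of the maximum likelihood estimator can be governed by the residual of one likelihood derivative regressed on the preceding one. Our constant involves a semiparametric version of that residual. \citet{song} obtains sharp uniform rates, through a cubic inverse inequality, in the Gaussian selection model, whose conditional law is parametric. Combining a minimum Kolmogorov distance estimator with an inverse inequality proved by compactness is a method from finite mixtures \citep{chen,hk}. These results do not cover \eqref{data}, where two unknown functions create the singularity and must be removed at no cost in rate. To our knowledge, neither this singularity nor the minimax rate for $b$ has been described before.

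Section 2 specifies the model and the estimator. Section 3 states the theorems, Section 4 gives two examples, and Section 5 discusses limitations. The proofs are in the Appendix.

\section{Model Specification \& Estimation}

\subsection{Model specification}

A \emph{setup} is $\Omega=(b,c,\lambda,\mu)$, with nonnegative, locally integrable baselines on $[0,\infty)$. Our $(c,\lambda,\mu)$ is the $(b^c,\lambda_0,\lambda_0^c)$ of \citet{zzz}. As in their simulation algorithm, $N(0)=0$. Throughout,
\[
q=e^b,\quad p=e^c,\quad \theta=q-1,\quad \gamma=p-1,\quad
\Lambda(t)=\int_0^t\lambda,\quad M(t)=\int_0^t\mu .
\]
The \emph{record} of a subject is $(T,N(T))$ if the terminal event occurs after finitely many recurrences. Otherwise it is a symbol $\dagger$. This covers subjects who never fail and, when $c>0$, subjects whose count explodes first. We observe $n$ independent records.

The probability $u_j(t)$ of being at risk with count $j$ at time $t$ satisfies
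\begin{equation}\label{forward}
u_j'=-(\mu p^j+\lambda q^j)u_j+\mu p^{j-1}u_{j-1},\qquad u_j(0)=1\{j=0\},\quad u_{-1}=0 .
\end{equation}
Differential equations are understood almost everywhere. The density of a record at $(t,j)$ is $f_j(t)=\lambda(t)q^ju_j(t)$. We write $F_j(t)=\int_0^tf_j$ and
\[
d(\Omega,\tilde\Omega)=\max_{0\le j\le4}\ \sup_{t\le1}|F_j(t)-\tilde F_j(t)| .
\]

\subsection{Estimation procedure}

For $K\ge2$, let $\W$ be the class of setups that satisfy two conditions.

\medskip
\noindent\textbf{A1.} $|b|,|c|\le K$, and $1/K\le\lambda,\mu\le K$ on $[0,1]$.

\noindent\textbf{A2.} $|b-c|+\sup_{t\le1}|\Lambda(t)-(e^c-1)M(t)|\ge1/K$.
\medskip

Condition A2 follows from A1 when $c\le0$. Its role for $c>0$ is explained by Theorem \ref{ident}.

On $\W$ the functions $F_0,\dots,F_4$ are uniformly Lipschitz on $[0,1]$, so $\W$ has a finite $1/n$-net for $d$. Let $\mathbb F_{n,j}(t)$ be the fraction of records with $T\le t$ and $N(T)=j$. The estimator $\hat\Omega=(\hat b,\hat c,\hat\lambda,\hat\mu)$ is the first element of the net that minimizes
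\begin{equation}\label{md}
\max_{0\le j\le4}\ \sup_{t\le1}|F_j(t)-\mathbb F_{n,j}(t)| .
\end{equation}

\section{Asymptotic Properties}

We use the following notation.

\medskip
\noindent 1. For a class $\mathcal V$ of setups, $R_n(\mathcal V)=\inf_{\check b}\sup_{\Omega\in\mathcal V}\E_\Omega(\check b-b)^2$, the infimum being over all estimators based on $n$ records.

\noindent 2. A \emph{reference setup} is $\Omega_0=(0,0,\lambda_0,\mu_0)$, with baselines bounded above and away from zero on $[0,\infty)$. Its Poisson neighbourhood is
\[
\U=\{\Omega:\ c=0,\ |b|\le\eta,\ \|\lambda-\lambda_0\|_\infty\le\eta,\ \|\mu-\mu_0\|_\infty\le\eta\}.
\]

\noindent 3. Put $A_k^0(t)=\int_0^t\lambda_0M_0^k$, $B^0(t)=\int_0^t\lambda_0A_2^0$, and
\[
J=\min_{a\in\mathbb R}\int_0^\infty\left\{\frac{(2B^0+aA_2^0)^2}{2M_0^2}+\frac{(A_3^0)^2}{6M_0^3}\right\}\lambda_0e^{-\Lambda_0}\,dt\ \in(0,\infty).
\]

\noindent 4. For a standard normal $\xi$, put
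\[
\rho(r)=\E\{1-\tanh(r^2+r\xi)\}^2,\qquad \kappa_*=\sup_{r>0}r^{2/3}\rho(r).
\]
Thus $\rho(r)$ is the Bayes risk for estimating a uniform random sign $\sigma$ from $r\sigma+\xi$, the two-point problem of \citet{cs}. Numerically, $\kappa_*\approx0.52$.

\begin{theorem}\label{lower}
Let $\Omega_0$ be a reference setup.

\noindent(i) For every $\eta>0$,
\[
\liminf_{n\to\infty}n^{1/3}R_n(\U)\ge\kappa_*J^{-1/3}.
\]
For each $t>0$, the same lower bound, multiplied by $A_1^0(t)^2$, holds for estimating $\Lambda(t)$.

\noindent(ii) The constant for $b$ is exact:
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}n^{1/3}R_n(\U)=\kappa_*J^{-1/3}.
\]
\end{theorem}

In the remaining theorems $c$ is unknown and neither coefficient need be small. We first find all cases in which the coefficients are not determined by $d$.

\begin{theorem}\label{ident}
Let $\Omega,\tilde\Omega$ satisfy A1 and $d(\Omega,\tilde\Omega)=0$. Then $c=\tilde c$. Moreover, either $b=\tilde b$ or, after exchanging the setups if necessary,
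\begin{equation}\label{twin}
b=c>0=\tilde b,\qquad \lambda=(e^c-1)\mu,\qquad\tilde\mu=e^c\mu,\qquad\tilde\lambda e^{-\tilde\Lambda}=\lambda
\end{equation}
almost everywhere on $[0,1]$. Conversely, if $c=\tilde c$ and \eqref{twin} holds on an interval $[0,\tau)$, then $f_j=\tilde f_j$ there for all $j\ge0$.
\end{theorem}

\begin{theorem}\label{upper}
There is a constant $C=C(K)$ such that, for all $n\ge1$ and $\Omega\in\W$,
\[
\E_\Omega\{(\hat b-b)^2+(\hat c-c)^2\}\le C\min\left\{n^{-1/3},\ \frac1{n(b^2+|c|^3)^2}\right\}.
\]
If $c=0$, then also $\E_\Omega(\hat b^2-b^2)^2\le C/n$.
\end{theorem}

\begin{theorem}\label{mixed}
Suppose that, besides $n\ge1$ records, the complete histories of $k\ge0$ further independent subjects are observed. The minimax mean squared error for $b$ over $\W$ lies between two positive multiples of $1/(n^{1/3}+k)$, with constants depending only on $K$. In particular, $R_n(\W)\asymp n^{-1/3}$.
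\end{theorem}

\begin{remark}
The lower bound compares two points, at $\theta\approx\pm\epsilon$ with $\epsilon\asymp n^{-1/6}$, on the path
\begin{equation}\label{path}
\lambda_\theta=\lambda_0\exp\left(-\frac{\theta M_0}{1+\theta}\right),\qquad
\mu_\theta=\frac{\mu_0+\theta\lambda_0M_0}{1+\theta}+\theta^3\lambda_0(M_0^2-A_2^0).
\end{equation}
These functions are analytic when $\lambda_0,\mu_0$ are constant, so rough baselines are not the cause of the slow rate. The bound persists if independent covariates with zero coefficients are added, however often they are measured.

It also persists if $\lambda(0)$ and $\mu(0)$ are known, as in condition C1 of \citet{zzz}, provided that no common modulus of continuity is imposed. Indeed, changing the baselines by bounded amounts on $[0,\epsilon^7]$ moves the law of a record by $o(1/n)$ in total variation.
\end{remark}

\begin{remark}
Theorem 3.1 of \citet{zzz} concerns one fixed true setup, and its conditions ask for an initial law of full support. We therefore do not claim a formal counterexample to it. Theorem \ref{lower} shows that, for counts started at zero, its root-$n$ conclusions have no locally uniform version at independence, for any estimator.
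\end{remark}

\section{Examples}

\begin{example}
Let $\lambda_0=1$ and $\mu_0=r$, so that a subject has $r$ recurrences on average. Then $A_2^0=r^2t^3/3$, $A_3^0=r^3t^4/4$ and $B^0=r^2t^4/12$, which gives
\[
J=\frac{r^2}{72}\left(6!-\frac{(5!)^2}{4!}\right)+\frac{r^3}{96}\,5!=\frac53r^2+\frac54r^3 .
\]
Take $r=1$ and $n=30{,}000$, about the size of the loan sample of \citet{zzz}. The leading term of the local minimax root mean squared error is $\kappa_*^{1/2}(nJ)^{-1/6}\approx0.11$. With complete histories, the asymptotic standard error of partial likelihood is $(nr)^{-1/2}\approx0.006$.
\end{example}

\begin{example}
Consider
\[
\Omega=(\log2,\ \log2,\ e^{-t},\ e^{-t}),\qquad\tilde\Omega=(0,\ \log2,\ 1,\ 2e^{-t}).
\]
Each recurrence doubles the hazard under $\Omega$ and has no effect on it under $\tilde\Omega$. Yet \eqref{twin} holds on $[0,\infty)$, so the records have the same law. Both setups satisfy A1 with $K=3$, so A2 cannot be dropped. The example uses our convention for $\dagger$, which arises from never failing under $\Omega$ and from explosion under $\tilde\Omega$.
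\end{example}

\section{Discussion}

Within $\W$, event-time records support root-$n$ estimation of $b$ at every setup with $(b,c)\ne(0,0)$. They are far less informative near the natural null model, a Poisson count with no effect. There the size of a small effect can be estimated to within $n^{-1/4}$, while a harmful count cannot reliably be told from a protective one until $|b|$ is of order $n^{-1/6}$.

Our upper bounds treat the count as the only covariate, and we have not studied the cost of minimizing \eqref{md}. The exact constant is proved only for known $c=0$, and the estimators that approach it depend on $\Omega_0$. We do not claim that the bound for $\hat c$ is sharp.

\appendix
\section{Proofs of Theorems \ref{lower}--\ref{mixed}}

The proofs rest on three lemmas. For a setup with $c=0$, let $\nu$ be the marginal hazard of $T$, and put
\[
m(t)=\E\{N(T)\mid T=t\},\quad h(t)=\E\{N(t)\mid T>t\},\quad A_k(t)=\int_0^t\nu m^k,\quad B(t)=\int_0^t\nu A_2 .
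\]

\begin{lemma}\label{expand}
Fix $\tau,K<\infty$. Let $c=0$ and $1/K\le\lambda,\mu\le K$ on $[0,\tau]$. As $\theta\to0$, uniformly in the baselines, in $t\le\tau$ and in complex $|x|\le2$,
\begin{equation}\label{pgf}
\log\E\{(1+x)^{N(T)}\mid T=t\}=mx+(2\theta^3B-\theta^2A_2)\frac{x^2}2-\theta^3A_3\frac{x^3}6+O(\theta^4).
\end{equation}
Moreover, $m$ is uniformly Lipschitz on $[0,\tau]$, and
\begin{equation}\label{rel}
h=m/q+\theta^3A_2+O(\theta^4),\qquad\nu=\lambda e^{\theta h}+O(\theta^4),\qquad h'=\mu-\nu(m-h).
\end{equation}
\end{lemma}

Define the Charlier polynomials by $e^{-mx}(1+x)^j=\sum_kC_k(j;m)x^k/k!$. If $Y$ is Poisson with mean $m$, the variables $C_k(Y;m)$ are orthogonal, with
\begin{equation}\label{charlier}
\E C_k(Y;m)^2=k!\,m^k,\qquad\E\{C_k(Y;m)(1+x)^Y\}=(mx)^ke^{mx}.
\end{equation}
With $C_k=C_k(N(T);M_0(T))$ and the coefficients evaluated at $T$, set
\begin{equation}\label{scores}
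s_2=-\frac{A_2^0}{2M_0^2}C_2,\qquad s_3=\frac{B^0}{M_0^2}C_2-\frac{A_3^0}{6M_0^3}C_3 .
\end{equation}
Then $J=\min_a\E_{\Omega_0}(s_3-as_2)^2$.

\begin{lemma}\label{lr}
Let $\Omega_0$ be a reference setup and $|\theta|\le2\epsilon$. Let $\Omega_\theta$ have $b=\log(1+\theta)$, $c=0$, the baselines \eqref{path} on $[0,\log^2\epsilon]$, and the baselines $\lambda_0,\mu_0$ afterwards. Put $Z=1+T+N(T)$ and $\mathcal G=\{Z\le\log^2\epsilon\}$. The following hold uniformly as $\epsilon\to0$.

\noindent(1) For each $\eta>0$, eventually $\Omega_\theta\in\U$. Also $\Pr_{\Omega_\theta}(\mathcal G^c)=o(\epsilon^6)$.

\noindent(2) On $\mathcal G$, the likelihood ratio of $\Omega_\theta$ to $\Omega_0$ is $1+O(|\theta|Z^2)$ for a complete history, and for a record it is
\[
1+\theta^2s_2+\theta^3s_3+O(\theta^4Z^8),\qquad s_k=O(Z^{2k}).
\]
\end{lemma}

\begin{lemma}\label{inverse}
There is $C=C(K)$ such that, for all $\Omega,\tilde\Omega\in\W$ and with $d=d(\Omega,\tilde\Omega)$,
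\begin{align}
|b-\tilde b|\,(b^2+\tilde b^2+|c|^3)&\le Cd,\label{ia}\\
|c-\tilde c|&\le C(d+|b-\tilde b|),\label{ib}\\
|b^2-\tilde b^2|&\le Cd\qquad\text{if }c=0.\label{ic}
\end{align}
\end{lemma}

\subsection{Proof of Lemma \ref{expand}}

\begin{proof}
Continue $N$ as a Poisson process after $T$. Then
\[
\sum_ju_j(t)(1+x)^j=\E\left[(1+x)^{N(t)}\exp\left(-\int_0^t\lambda q^{N}\right)\right]=e^{Mx-\Lambda}+O(\theta)
\]
on every fixed complex disc, because $|q^j-1|\le|\theta|j2^j$ for $|\theta|<1$. For small $\theta$ the logarithm $H(t,x)$ of this sum is therefore analytic on the disc and equals $Mx-\Lambda+O(\theta)$. Each estimate below holds on every fixed disc, so Cauchy's formula allows us to differentiate it in $x$.

By \eqref{forward},
\begin{equation}\label{H}
\partial_tH=\mu x-\lambda e^{D},\qquad D(t,x)=H(t,\theta+qx)-H(t,x),\qquad H(0,x)=0 .
\end{equation}
The left side of \eqref{pgf} is $H(t,\theta+qx)-H(t,\theta)$. Write $h_k=\partial_x^kH(t,0)$. Then $h=h_1$, $m=q\,\partial_xH(t,\theta)$ and $\nu=\lambda e^{D(t,0)}$. Differentiating \eqref{H} in $x$ gives the last identity in \eqref{rel} and the Lipschitz bound for $m$.

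We now use \eqref{H} repeatedly, noting that $\theta+qx=x+\theta(1+x)$. From $\partial_x^2H=O(\theta)$ we get $D=\theta(1+x)h_1+O(\theta^2)$, hence $\partial_x^2H=O(\theta^2)$. This improves the error in $D$ to $O(\theta^3)$, hence $\partial_x^3H=O(\theta^3)$. Therefore
\[
D=\theta(1+x)(h_1+h_2x)+O(\theta^4),
\]
and so $\partial_x^4H=O(\theta^4)$. This expansion of $D$ gives the formula for $\nu$ and, up to errors $O(\theta^4)$,
\[
m=qh_1+\theta h_2,\qquad h_2'=-\nu(\theta^2h_1^2+2\theta h_2),\qquad h_3'=-\nu\theta^3h_1^3 .
\]
Since $qh_1=m+O(\theta^3)$, integration yields
\[
q^2h_2=-\theta^2A_2+2\theta^3B+O(\theta^4),\qquad q^3h_3=-\theta^3A_3+O(\theta^4).
\]
Up to $O(\theta^4)$ these are the second and third derivatives at $x=0$ of the left side of \eqref{pgf}. This proves \eqref{pgf}. Substituting $h_2$ in the formula for $m$ gives the first relation in \eqref{rel}.
\end{proof}

\subsection{Proof of Lemma \ref{lr}}

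\begin{proof}
The baselines differ from $\lambda_0,\mu_0$ by $O(\epsilon\log^2\epsilon)$, so eventually $\Omega_\theta\in\U$. While $t+N(t)\le\log^2\epsilon$, the terminal hazard is bounded below and the recurrence intensity is bounded above. On $\mathcal G^c$ the subject either spends a time of order $\log^2\epsilon$ in this region or makes that many jumps in it. Both events have probability $O(e^{-c_1\log^2\epsilon})$ for some $c_1>0$. This proves (1).

On $\mathcal G$, a complete history with jump times $U_i$ has likelihood ratio
\[
\frac{\lambda_\theta(T)q^{N(T)}}{\lambda_0(T)}\prod_{i\le N(T)}\frac{\mu_\theta(U_i)}{\mu_0(U_i)}\,
\exp\left\{-\int_0^T(\mu_\theta-\mu_0+\lambda_\theta q^N-\lambda_0)\right\}.
\]
For complex $|\theta|\le Z^{-2}/2$, both $\mu_\theta/\mu_0$ and $\lambda_\theta q^N/\lambda_0$ are $1+O(1/Z)$ on $[0,T]$. The displayed expression is thus analytic and uniformly bounded on this disc. So is its $\Omega_0$-conditional expectation given the record, which is the likelihood ratio of the record. Cauchy's estimates bound the $k$th Taylor coefficients by $O(Z^{2k})$ and give the stated remainders.

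It remains to identify the coefficients, for which we may work on a fixed interval $[0,\tau]$. Put $h^*=M_0/q+\theta^3A_2^0$, so that \eqref{path} gives $\mu_\theta=(h^*)'+\lambda_0(M_0-h^*)$. Let $e=\|\nu-\lambda_0\|_\infty+\|m-M_0\|_\infty$ on $[0,\tau]$. By \eqref{rel}, each of
\[
h-h^*-(m-M_0)/q,\qquad\nu-\lambda_0,\qquad(h-h^*)'=\lambda_0(M_0-h^*)-\nu(m-h)
\]
is $O(|\theta|e+\theta^4)$. As $h(0)=h^*(0)=0$, it follows that $e=O(|\theta|e+\theta^4)$, and hence $e=O(\theta^4)$. Now \eqref{pgf} gives
\[
\sum_jf_j(t)(1+x)^j=\lambda_0e^{-\Lambda_0+M_0x}\left\{1+(2\theta^3B^0-\theta^2A^0_2)\frac{x^2}2-\theta^3A^0_3\frac{x^3}6+O(\theta^4)\right\}.
\]
Compare coefficients of $(1+x)^j$, using \eqref{charlier}. The Taylor coefficients of orders one, two and three are $0$, $s_2$ and $s_3$.
\end{proof}

\subsection{Proof of Theorem \ref{ident}}

We begin with facts that are also needed for Lemma \ref{inverse}. Put $g_j=f_j/f_0$. By \eqref{forward}, $f_0=\lambda e^{-\Lambda-M}$, $g_0=1$ and, for $j\ge1$,
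\begin{equation}\label{g}
g_j'=q\mu p^{j-1}g_{j-1}-\{\mu(p^j-1)+\lambda(q^j-1)\}g_j,\qquad g_j(0)=0 .
\end{equation}
Thus $g_j$ is Lipschitz on $[0,1]$ even when the baselines are not. As $t\to0$,
\begin{equation}\label{small}
g_j=p^{\binom j2}\frac{(qM)^j}{j!}\{1+O(t)\},\qquad Q_j:=\frac{p^{j-1}g_{j-1}}{g_j}=\frac j{qM}\{1+O(t)\}.
\end{equation}

\noindent\textbf{Fact 1.} If $\omega Q_j=y_j$ almost everywhere near $0$ for $1\le j\le4$, with bounded functions $y_j$, then $\omega=O(t)$ and $y_j=jy_1+O(t)$. This is immediate from \eqref{small}.

\noindent\textbf{Fact 2.} Let $x_i>0$ be distinct, and let $P_i$ be polynomials with $\sum_i(1+\deg P_i)\le5$. If $\sum_iP_i(j)x_i^j=0$ for $j=0,\dots,4$, then every $P_i$ is zero. Indeed, the sum obeys a linear recurrence of order at most five, so it vanishes for all $j$.

\begin{proof}[Proof of the theorem]
The setups share $f_0,g_1,\dots,g_4$ on $[0,1]$. Since $2g_2/g_1^2\to p$ as $t\to0$, we have $p=\tilde p$. Subtracting the two versions of \eqref{g} gives
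\begin{equation}\label{diff}
(q\mu-\tilde q\tilde\mu)Q_j=(\mu-\tilde\mu)(p^j-1)+\lambda(q^j-1)-\tilde\lambda(\tilde q^j-1).
\end{equation}
Equality of $f_0$ gives $\tilde\lambda=\lambda+O(t)$, and Fact 1 gives $\tilde\mu=q\mu/\tilde q+O(t)$. Let $t\to0$, outside the exceptional null sets, along a sequence on which $(\lambda,\mu)\to(\lambda_*,\mu_*)\in[1/K,K]^2$. By Fact 1 there is a constant $\kappa$ with
\[
\mu_*(1-q/\tilde q)(p^j-1)+\lambda_*(q^j-\tilde q^j)=\kappa j,\qquad j=0,\dots,4 .
\]
Suppose that $q\ne\tilde q$, and label the setups so that $q\neq1$. By Fact 2 the term $q^j$ must cancel against $p^j$, so $q=p$. The term $\tilde q^j$ must then be constant, so $\tilde q=1$. Equation \eqref{diff} becomes
\begin{equation}\label{diff2}
(p\mu-\tilde\mu)Q_j=(\mu+\lambda-\tilde\mu)(p^j-1).
\end{equation}
Let $X=g_2-pg_1^2/(p+1)$. Equation \eqref{g} for $\tilde\Omega$ gives $1-(p-1)g_1=e^{-(p-1)\tilde M}$ and
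\[
X'=\tilde\mu\left\{-(p^2-1)X+\frac{p(p-1)}{p+1}\,g_1e^{-(p-1)\tilde M}\right\},\qquad X(0)=0 .
\]
Hence $X\ne0$ on $(0,1]$, that is, $Q_2/Q_1\ne p+1$. The cases $j=1,2$ of \eqref{diff2} now force $\tilde\mu=p\mu=\mu+\lambda$. In particular $p>1$. Equality of $f_0$ gives the last relation in \eqref{twin}.

Conversely, if $c=\tilde c$ and \eqref{twin} holds, the two setups have the same $f_0$ and the same equations \eqref{g}.
\end{proof}

\subsection{Proof of Lemma \ref{inverse}}

Parts 1--3 remove the unknown baselines, reducing the problem to a smooth two-parameter family. Parts 4--6 analyse that family. In Parts 1--3, constants and the small time $t_0\in(0,1]$ depend only on $K$ unless indicated otherwise.

\begin{proof}[\textbf{Part 1: refitting the baselines}]
Fix $\Omega\in\W$, with its functions $f_0$ and $g_1$. For $(x,y)\in[e^{-K}-1,e^K-1]^2$, consider
\begin{equation}\label{refit}
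\lambda_{xy}=f_0\exp(\Lambda_{xy}+M_{xy}),\qquad\mu_{xy}=\frac{g_1'+xg_1\lambda_{xy}}{1+x-yg_1}.
\end{equation}
This is a differential equation for the primitives $(\Lambda_{xy},M_{xy})$, started at zero. Its right side is bounded and measurable in $t$, and smooth in the other variables. We have $g_1=O(t)$ and $g_1'=q\mu+O(t)$. So for small $t_0$ it has a unique solution on $[0,t_0]$. The functions $\lambda_{xy},\mu_{xy}$ are uniformly bounded above and away from zero, and their derivatives of each order in $(x,y)$ are uniformly bounded.

Call the setup with these baselines, $q=1+x$ and $p=1+y$ the \emph{refit} at $(x,y)$. By \eqref{g} it has the same $f_0$ and $g_1$ as $\Omega$. The refit at $(\theta,\gamma)$ is $\Omega$ itself. Writing $g_j^{xy}$ for the ratios of the refit, define functions of $t\in(0,t_0]$ by
\[
\chi_j(x,y)=\log(j!\,g_j^{xy}/g_1^j),\qquad j=2,3,4 .\qedhere
\]
\end{proof}

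\begin{proof}[\textbf{Part 2: comparison with the refit}]
We show that, after decreasing $t_0$, for $0<s<t\le t_0$ and $j=2,3,4$,
\begin{equation}\label{weak}
\left|\int_s^t\{\chi_j(\theta,\gamma)-\chi_j(\tilde\theta,\tilde\gamma)\}f_0\right|\le C_s\,d .
\end{equation}
Put $[\phi]=\sup_{t\le t_0}|\int_0^t\phi|$. Call a function \emph{tame} if it is bounded and Lipschitz with constants depending only on $K$. Integration by parts gives $[\psi\phi]\le C[\phi]$ for tame $\psi$.

Compare the refit of $\Omega$ at $(\tilde\theta,\tilde\gamma)$ with $\tilde\Omega$, and let $\Delta$ denote the first minus the second. They have the same coefficients, and $[\Delta f_0],[\Delta f_1]\le d$. For both, \eqref{forward} with $j\le4$ reads $u'=\mu\mathbf Au-f$, with the same constant $5\times5$ matrix $\mathbf A$. The vector $z=e^{-M\mathbf A}u$ satisfies
\[
z'=-e^{-M\mathbf A}f,\qquad g_j=\tilde q^j(e^{M\mathbf A}z)_j/(e^{M\mathbf A}z)_0 .
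\]
Thus $g_j$ is a smooth function of $(M,z)$ near its initial value, where $\partial g_1/\partial M=\tilde q$. Let $Z_*=\sup_{t\le t_0}|\Delta z|$. For small $t_0$, the mean value formula gives $\Delta g_j=\psi_j\Delta M+O(Z_*)$, with $\psi_j$ and $1/\psi_1$ tame. Therefore
\[
\Delta f_j=\tilde g_j\Delta f_0+\psi_jf_0\Delta M+O(Z_*).
\]
Taking first $j=1$ and then the other $j\le4$, we get
\[
[f_0\Delta M]\le C(d+t_0Z_*),\qquad[\Delta f_j]\le C(d+t_0Z_*).
\]
Each coordinate of $\Delta z'$ is a linear combination of the $\Delta f_j$ and $f_0\Delta M$ with tame coefficients. Hence $Z_*\le C(d+t_0Z_*)$. The constants do not increase when $t_0$ decreases, so for small $t_0$ we obtain $Z_*\le Cd$ and $[\Delta f_j]\le Cd$.

The triangle inequality now gives $[(g_j-g_j^{\tilde\theta\tilde\gamma})f_0]\le Cd$. On $[s,t_0]$ both ratios are bounded away from zero. The difference of their logarithms is thus their difference times a bounded Lipschitz function, with constants depending on $s$ and $K$. This proves \eqref{weak}.
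\end{proof}

\begin{proof}[\textbf{Part 3: expansion of $\chi_j$}]
Write $\lambda,\mu,p,q$ for the quantities of the refit at $(x,y)$. Integrating over the jump times $v_i$, with $n(s)=\#\{i:v_i\le s\}$, gives
\[
g_j^{xy}(t)=\frac{p^{\binom j2}q^j}{j!}\int_{[0,t]^j}\exp\left[-\int_0^t\{\lambda(q^{n(s)}-1)+\mu(p^{n(s)}-1)\}\,ds\right]\prod_i\mu(v_i)\,dv_i .
\]
Expand $q^{n(s)}=\prod_i(1+x1\{v_i\le s\})$, and likewise $p^{n(s)}$. The inner integral becomes a sum, over nonempty $S\subset\{1,\dots,j\}$, of the terms
\[
V_S=\int_{\max_{i\in S}v_i}^t(x^{|S|}\lambda+y^{|S|}\mu).
\]
Absorbing the singletons into the product measure, we obtain
\begin{equation}\label{cluster}
\chi_j=\binom j2\log(1+y)+\log\E_G\exp\Big(-\sum_{|S|\ge2}V_S\Big).
\end{equation}
Here the $v_i$ are independent, with density $q\mu(v)\exp\{-\int_v^t(x\lambda+y\mu)\}/g_1(t)$ on $[0,t]$ and distribution function
\[
G(s)=\frac{g_1(s)}{g_1(t)}\exp\left\{-\int_s^t(x\lambda+y\mu)\right\}.
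\]
The logarithm of this density has bounded derivatives in $(x,y)$. Consequently the last term of \eqref{cluster}, and each of its derivatives in $(x,y)$, is $O(t)$.

Put $D_2=\chi_2-\log(1+y)$ and $D_3=\chi_3-3\chi_2$. Every $V_S$ in \eqref{cluster} is a combination of $x^2$ and $y^2$ with smooth coefficients. Taylor's formula in these two factors gives, for $k=2,3$,
\[
D_k=-\int_0^t(x^k\lambda+y^k\mu)G^k\,ds+x^4r_1+x^2y^2r_2+y^4r_3,
\]
where the $r_i$ and their first derivatives in $(x,y)$ are uniformly bounded.

Let $\ell=\lambda_{00}$. At $x=y=0$ we have $\mu=g_1'$, $\partial_x\mu=\ell g_1-g_1'$ and $\partial_xG(s)=-G(s)\int_s^t\ell$. By Fubini's theorem, the values of $\int_0^t\lambda G^k$ and $-\partial_x\int_0^t\mu G^k$ at that point are, respectively,
\begin{equation}\label{ab}
\alpha_k=g_1(t)^{-k}\int_0^t\ell g_1^k,\qquad\beta_k=g_1(t)^{-k}\int_0^t\Big(g_1'-\frac{\ell g_1}{k+1}\Big)g_1^k .
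\end{equation}
Both are $O(t)$, and $\alpha_k>0$. It follows that
\begin{equation}\label{deriv}
\begin{gathered}
\partial_xD_k=-kx^{k-1}\alpha_k+y^k\beta_k+O\big((|x|+|y|)(|x|^{k-1}+|y|^k)+|x|y^2\big),\\
\partial_yD_2=O(|x|+|y|),\qquad\partial_yD_3=O(x^2+y^2),
\end{gathered}
\end{equation}
uniformly in $t$ and $\Omega$.
\end{proof}

\begin{proof}[\textbf{Part 4: compactness}]
Suppose that one of \eqref{ia}--\eqref{ic} fails for every $C$. Take a sequence of pairs whose $i$th member violates it with $C=i$. Then $d\to0$. We suppress the index and pass to subsequences freely. We may assume that the coefficients converge and that the baselines converge weak-$*$ in $L^\infty[0,1]$.

The Arzel\`a--Ascoli theorem and uniqueness for \eqref{forward} show that $\Lambda,M,u_j,g_j,F_j$ converge uniformly to those of the limiting setup. Also $f_0$ and $g_1'$ converge weak-$*$. The limiting setups satisfy A1 and A2 and are at distance zero. By Theorem \ref{ident}, $(\theta,\gamma)$ and $(\tilde\theta,\tilde\gamma)$ have the same limit.

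Equation \eqref{refit} is linear in $(f_0,g_1')$, so the same argument shows that the refits converge. Hence $\chi_j$ converges uniformly in $(x,y)$ and $t\in[s,t_0]$, for each $s>0$. Its first derivatives in $(x,y)$ do too, because its second derivatives are bounded. By \eqref{ab}, so do $\alpha_k$ and $\beta_k$.

We will divide \eqref{weak} by a quantity much larger than $d$ and pass to the limit. If the normalized expression in braces converges locally uniformly, its limit is continuous and integrates to zero on every interval against the limiting $f_0$, which is positive. That limit therefore vanishes on $(0,t_0]$.
\end{proof}

\begin{proof}[\textbf{Part 5: the common limit is not $(0,0)$}]
Failure of any of the three inequalities implies $d=o(|\theta-\tilde\theta|+|\gamma-\tilde\gamma|)$. By \eqref{weak} there is then $(a_1,a_2)\ne(0,0)$ such that, at the limiting setup,
\[
a_1\partial_x\chi_j+a_2\partial_y\chi_j=0\quad\text{on }(0,t_0],\qquad j=2,3,4 .
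\]
Letting $t\to0$ and using \eqref{cluster} gives $a_2=0$. So $\partial_xg_j^{xy}=0$ for $j\le4$, and differentiating the integral form of \eqref{g} in $x$ yields
\[
\partial_x(q\mu)\,Q_j=(\partial_x\mu)(p^j-1)+(\partial_x\lambda)(q^j-1)+\lambda jq^{j-1}.
\]
By \eqref{refit}, $\partial_x\lambda=O(t)$ and $\partial_x\mu=-\mu/q+O(t)$. Fact 1 gives constants $\lambda_*,\mu_*>0$ and $\kappa$ with
\[
\lambda_*jq^j-\mu_*(p^j-1)=\kappa j,\qquad j=0,\dots,4 .
\]
Fact 2 forces $q=1$ and then $p=1$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Part 6: the common limit is $(0,0)$}]
Put
\[
\delta=\theta-\tilde\theta,\qquad e=c-\tilde c,\qquad\zeta=|\theta|+|\tilde\theta|,\qquad w=\zeta^2+|\gamma|^3 .
\]
Note that $\zeta\gamma^2\le|\gamma|^{1/2}w=o(w)$. Let $\Delta_2$ and $\Delta_3$ be the values of $\chi_2$ and $D_3$ at $(\theta,\gamma)$ minus their values at $(\tilde\theta,\tilde\gamma)$. Both obey the bound \eqref{weak}. Integrating \eqref{deriv} along the two segments through $(\tilde\theta,\gamma)$ gives
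\begin{align}
\Delta_2&=e\{1+o(1)\}+\delta\{-(\theta+\tilde\theta)\alpha_2+\gamma^2\beta_2+O(\zeta^2+\zeta|\gamma|+|\gamma|^3)\},\label{d2}\\
\Delta_3&=e\,O(\zeta^2+\gamma^2+e^2)+\delta\{-(\theta^2+\theta\tilde\theta+\tilde\theta^2)\alpha_3+\gamma^3\beta_3+o(w)\}.\label{d3}
\end{align}
From \eqref{d2} we get $e=O(d+|\delta|(\zeta+\gamma^2))$. So \eqref{ib} cannot be the inequality that fails.

Suppose that \eqref{ia} fails, so that $d=o(|\delta|w)$. Then $e=O(|\delta|(\zeta+\gamma^2))$, and the first term of \eqref{d3} is $o(|\delta|w)$. Divide \eqref{d3} by $\delta w$. Since $\theta^2+\theta\tilde\theta+\tilde\theta^2\ge\zeta^2/4$, the limit is a nontrivial linear relation between the limiting $\alpha_3$ and $\beta_3$. As $\alpha_3>0$, the coefficient of $\beta_3$ is not zero. Thus $w=O(|\gamma|^3)$, and in the limit $\beta_3=\kappa_3\alpha_3$ for a constant $\kappa_3$.

Now $\zeta=O(|\gamma|^{3/2})$, so the last remainder in \eqref{d2} is $o(\gamma^2)$. Also $d=o(|\delta|\gamma^2)$. Divide \eqref{d2} by $\delta\gamma^2$. The limiting $\alpha_2$ and the constant function are linearly independent, because $\alpha_2>0=\alpha_2(0+)$. Hence $e/(\delta\gamma^2)$ and $(\theta+\tilde\theta)/\gamma^2$ are bounded: otherwise, dividing by the larger of them would give a linear relation. In the limit, $\beta_2-\kappa_2\alpha_2$ is therefore constant for some $\kappa_2$. Letting $t\to0$ shows that the constant is zero.

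Multiply $\beta_k=\kappa_k\alpha_k$ by $g_1^k$ and differentiate in $t$. By \eqref{ab}, almost everywhere,
\[
\frac{g_1'}\ell=\kappa_2+\frac{g_1}3=\kappa_3+\frac{g_1}4 .
\]
So $g_1$ is constant, which contradicts \eqref{small}. This proves \eqref{ia}.

Finally let $\gamma=0$. By \eqref{ia}, $|\delta|\zeta^2=O(d)$, so \eqref{d2} reads
\[
\Delta_2=e\{1+o(1)\}-(\theta^2-\tilde\theta^2)\alpha_2+O(d).
\]
The same linear independence gives $\theta^2-\tilde\theta^2=O(d)$. Since $b^2-\tilde b^2=\theta^2-\tilde\theta^2+O(|\delta|\zeta^2)$, inequality \eqref{ic} cannot fail either.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
Let $\varepsilon_n$ be the value of \eqref{md} at the true setup, and let $d_n=d(\hat\Omega,\Omega)$. Then $d_n\le2\varepsilon_n+1/n$. An empirical distribution function has uniform error greater than $x$ with probability at most $2e^{-2nx^2}$ \citep{massart}. Apply this, for each $j\le4$, to the variable equal to $T$ on $\{T\le1,N(T)=j\}$ and to $2$ otherwise. We obtain
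\begin{equation}\label{dn}
\E_\Omega d_n^2\le C/n .
\end{equation}
By \eqref{ia}, both $|\hat b-b|^3$ and $|\hat b-b|(b^2+|c|^3)$ are at most $Cd_n$. This gives the bound for $\hat b$. The other assertions follow from \eqref{ib} and \eqref{ic}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}[\textbf{Part 1: the lower bound}]
Let $a$ attain the minimum in $J$. Fix $v>0$, and put $\epsilon=vn^{-1/6}$ and $\theta_\pm=\pm\epsilon-a\epsilon^2/2$. By Lemma \ref{lr}, on $\mathcal G$ the likelihood ratios of a record under $\Omega_{\theta_\pm}$ are
\begin{equation}\label{pm}
L_\pm=1+\epsilon^2s_2\pm\epsilon^3(s_3-as_2)+O(\epsilon^4Z^8).
\end{equation}
They tend to one uniformly on $\mathcal G$, and $Z$ has all moments under $\Omega_0$. Let $W=(L_+/L_--1)1_{\mathcal G}$ and $r=v^3\sqrt J$. Under $\Omega_{\theta_-}$,
\[
\E W=\Pr\nolimits_{\Omega_{\theta_+}}(\mathcal G)-\Pr\nolimits_{\Omega_{\theta_-}}(\mathcal G)=o(1/n),\qquad n\E W^2\to4r^2,\qquad\sup|W|\to0 .
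\]
With probability tending to one, all $n$ records lie in $\mathcal G$. The sample likelihood ratio $\mathcal L_n$ then satisfies $\log\mathcal L_n=\sum_iW_i-\{\frac12+o(1)\}\sum_iW_i^2$. Hence $\log\mathcal L_n$ converges in law to a normal variable with mean $-2r^2$ and variance $4r^2$. This is the law of the log likelihood ratio between unit-variance normal laws with means $r$ and $-r$, under the latter.

Give the two setups equal prior weights. The Bayes squared error for the label $\pm1$ is $2\E\{\mathcal L_n/(1+\mathcal L_n)\}$, computed under $\Omega_{\theta_-}$. It therefore tends to $\rho(r)$. Half the difference between the two values of $b$ is $\epsilon\{1+o(1)\}$. Thus
\[
\liminf_n n^{1/3}R_n(\U)\ge v^2\rho(r)=J^{-1/3}r^{2/3}\rho(r).
\]
Take the supremum over $v$. For $\Lambda(t)$, \eqref{path} shows that the half difference has absolute value $\epsilon A_1^0(t)\{1+o(1)\}$, and the same argument applies.
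\end{proof}

\begin{proof}[\textbf{Part 2: an efficient statistic for the sign}]
Fix $\tau\ge1$ and put
\[
I_{ik}^0=\E_{\Omega_0}(s_is_k1\{T\le\tau\}),\qquad J_\tau=I^0_{33}-(I_{23}^0)^2/I_{22}^0 .
\]
Then $J_\tau\to J$ as $\tau\to\infty$. Let $\eta$ be small. Constants in this part may depend on $\tau$ and $\Omega_0$.

For a bounded function $\bar m$, let $s_i[\bar m]$ be $s_i1\{T\le\tau\}$ with $C_k(N(T);M_0(T))$ replaced by $C_k(N(T);\bar m(T))$. The coefficients in \eqref{scores} are left unchanged. They are bounded and Lipschitz on $[0,\tau]$. By \eqref{pgf} and the generating function of the $C_k$, for $\Omega\in\U$,
\begin{equation}\label{mean}
\E_\Omega s_i[\bar m]=\theta^2I_{i2}+\theta^3I_{i3}+O(\theta^4+\|\bar m-m\|_\infty^2),
\end{equation}
where the norm is over $[0,\tau]$. Here, if $w_{ik}$ is the coefficient of $C_k$ in $s_i$ and $F$ is the distribution function of $T$,
\[
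I_{i2}=-\int_0^\tau w_{i2}A_2\,dF,\qquad I_{i3}=\int_0^\tau(2w_{i2}B-w_{i3}A_3)\,dF .
\]
By \eqref{charlier} and Lemma \ref{expand}, $I_{ik}=I_{ik}^0+O(\eta)$.

Set aside $\lceil n/\log n\rceil$ records. Let $\hat m$ be their average count on each of $\lceil n^{1/3}\rceil$ equal subintervals of $[0,\tau]$, truncated at a fixed upper bound for $m$ and set to zero on empty subintervals. On $[0,\tau]$ the function $m$ is Lipschitz, the density of $T$ is bounded below, and the count has a bounded conditional exponential moment by \eqref{pgf}. Bernstein's inequality therefore gives $\|\hat m-m\|_\infty=O_P(n^{-0.3})$, uniformly on $\U$.

We have $A_2(t)=\int_0^tm^2\,dF/(1-F)$. Substitute $\hat m$, and the empirical version of $F$ from the same records, in this formula and in $I_{i2}$. Integration by parts bounds the error by a constant times the uniform errors in $m$ and $F$, with probability tending to one. This gives an estimate $\hat a=I_{32}/I_{22}+O_P(n^{-0.3})$. Summing over the remaining records, define
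\[
Y_n=n^{-1/2}\sum(s_3[\hat m]-\hat a\,s_2[\hat m]).
\]
Consider setups in $\U$ with $n^{1/6}b\to v\in\mathbb R$, and condition on the records set aside. By \eqref{mean}, $Y_n$ has mean $v^3(I_{33}-I_{32}I_{23}/I_{22})+o_P(1)$. Its summands have variance $J_\tau+O(\eta)+o_P(1)$ and fourth moments $O_P(1)$. By Lyapunov's theorem, along a subsequence,
\begin{equation}\label{clt}
Y_n\to v^3J'+\sqrt{J''}\,\xi\quad\text{in law},\qquad J',J''=J_\tau+O(\eta),
\end{equation}
where $\xi$ is standard normal.
\end{proof}

\begin{proof}[\textbf{Part 3: the upper bound}]
Choose $K$, independently of $\tau$, so that $\U\subset\W$ for all small $\eta$. Compute $\hat b$ from all the records and put $\hat v=n^{1/6}|\hat b|$. For a constant $L>0$, define
\[
\check b=\begin{cases}\hat b,&\hat v>L,\\ |\hat b|\tanh(\hat v^3Y_n),&\hat v\le L.\end{cases}
\]
Take a sequence of setups in $\U$ that attains the limit superior of $n^{1/3}$ times the maximal risk of $\check b$. We may assume that $v_n=n^{1/6}b\to v\in[-\infty,\infty]$.

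On $\{\hat v>L\}$, \eqref{ia} gives $|\hat b-b|\le Cd_nn^{1/3}/L^2$. By \eqref{dn}, this event contributes at most $C/L^4$ to $n^{1/3}\E(\check b-b)^2$, with $C=C(K)$.

By \eqref{ic} and \eqref{dn}, $|\hat v^2-v_n^2|\le Cn^{1/3}d_n\to0$ in mean square. On $\{\hat v\le L\}$ the scaled loss is at most $4L^2+Cn^{1/3}d_n$, so it is uniformly integrable. If $|v|>L$, this event has vanishing probability and contributes $o(1)$. If $|v|\le L$, then by \eqref{clt} its contribution has limit superior at most
\[
v^2\,\E\{1-\tanh(v^6J'+|v|^3\sqrt{J''}\,\xi)\}^2 .
\]
As $\eta\to0$, this converges, uniformly in $|v|\le L$, to $v^2\rho(|v|^3\sqrt{J_\tau})\le\kappa_*J_\tau^{-1/3}$. Hence
\[
\lim_{\eta\downarrow0}\limsup_n n^{1/3}R_n(\U)\le\kappa_*J_\tau^{-1/3}+C/L^4 .
\]
Let $L\to\infty$ and $\tau\to\infty$, and combine with Part 1.
\end{proof}

\subsection{Proof of Theorem \ref{mixed}}

\begin{proof}
Take $\lambda_0=\mu_0=1$, so that $\mathcal U_{1/2}\subset\W$. Use the setups $\Omega_{\theta_\pm}$ with $\epsilon=\epsilon_1(n^{1/3}+k)^{-1/2}$. By \eqref{pm} and Lemma \ref{lr}, their squared Hellinger distance is $O(\epsilon^6)$ for a record and $O(\epsilon^2)$ for a complete history. For the whole sample it is $O(n\epsilon^6+k\epsilon^2)$. A small constant $\epsilon_1$ makes the total variation distance at most $1/2$. Every test then has error probabilities summing to at least $1/2$, so every estimator has maximal squared error at least a constant times $\epsilon^2$.

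For the upper bound, use $\hat b$ if $k\le n^{1/3}$. Otherwise $k\ge2$, and we use a Mantel--Haenszel type ratio. Since $u_0f_1=qu_1f_0$,
\[
b=\log\int_0^1u_0f_1-\log\int_0^1u_1f_0 .
\]
The integral $\int_0^1u_if_j$ is the probability that one subject fails by time $1$ with count $j$ while a second, independent subject is at risk with count $i$. Its empirical frequency among $\lfloor k/2\rfloor$ disjoint pairs of histories has mean squared error $O(1/k)$. Both integrals have a positive lower bound on $\W$. Truncating the frequencies below at that bound and taking logarithms gives an estimator of $b$ with mean squared error $O(1/k)$.
\end{proof}

\end{document}
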